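# The Exact Average Dwell Time for Switching Between Dynamic Movement Primitives and Local Image-Based Visual Servo Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can follow a Dynamic Movement Primitive (DMP) while its target is hidden and use Image-Based Visual Servo (IBVS) control while the target is visible. Rotithor, Salehi, Tunstel and Dani gave a sufficient average dwell time for ultimate boundedness of this scheme. This paper finds the exact threshold $\tau^\star$ for the same control laws and all positive gains. It is assumed that IBVS uses the true goal depths and acts only in a sufficiently small neighborhood of the goal, and that the rotation error stays below $\pi$. Above $\tau^\star$, the state converges exponentially to a bound proportional to the noise, and the growth of this bound with the chatter bound is determined up to a constant factor. At or below $\tau^\star$, no such bound holds for all occlusion patterns once the chatter bound is large enough; two is enough if neither controller is underdamped. Above $\tau^\star$, a goal update gives an ultimate bound of the same order for a displaced object, provided IBVS is active at arbitrarily late times. For the gains of the original experiments, $\tau^\star\approx14.43$ s.

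## I. Introduction

In insertion and grasping tasks, an eye-in-hand camera often sees its target only intermittently. A DMP [2] needs no images but cannot notice that the object has moved. IBVS [3] corrects such errors but needs visible features and is only locally stable. Rotithor et al. [1] proposed switching between the two. Their main result, [1, Theorem 3], uses two Lyapunov functions with decay rate $\underline\beta$ and ratio at most $\mu$. If the average dwell time exceeds $\ln\mu/\underline\beta$, it gives an ultimate bound of order $\mu^{N_0/2}\bar\chi$, where $N_0$ is the chatter bound and $\bar\chi$ bounds the error in the feature velocity. It does not say how much dwell time is actually needed or whether the factor $\mu^{N_0/2}$ is real. The analysis of a moved object is left as future work.

Other combinations of visual controllers have also been analyzed. In [4], a stable rule for switching between image-based and position-based servoing is given, and in [5] a weighted combination of the two is studied as a gradient flow. In [6], a sufficient average dwell time is derived for tracking a target that is intermittently visible. In [7], demonstrated motions are learned as stable dynamical systems in a Cartesian error computed from the image.

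Average dwell time was introduced in [8]. It was extended to systems with inputs in [9] and to systems with several equilibria in [10]. A converse theorem in [11] characterizes a switch-dependent stability estimate by the existence of multiple Lyapunov functions, without a formula for the threshold. For planar systems under *arbitrary* switching, exact criteria based on worst-case trajectories and generalized first integrals are classical [12]–[14], and have recently been extended in [15]. For two planar modes under a strict dwell time, explicit sufficient bounds are given in [16].

This paper applies the worst-case construction of [12]–[14] at every decay rate and splits the resulting growth between two Lyapunov functions. This gives the smallest possible cost of a switch at each rate. The contributions, under the assumptions stated below, are as follows.

- The critical average dwell time of the DMP-IBVS system is computed for all positive gains. It vanishes exactly when an explicit gain inequality holds.
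- Above the threshold, exponential convergence to a bound is proved for the nonlinear system, with matching upper and lower estimates in $N_0$.
- At and below the threshold, occlusion patterns are constructed that rule out any bound proportional to the noise, for large enough $N_0$.
- Above the threshold, a goal update removes the error caused by a displaced object, provided IBVS recurs.

Section II formulates the problem. Sections III and IV treat the two controllers, Section V analyzes the switched system, and Section VI evaluates the results for the gains of [1].

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $[a]_\times$ is the cross-product matrix. For a matrix, $L^+$ is the pseudo-inverse. For an extended real number, $G^+=\max\{G,0\}$. The positive constants $c,C,K$ may change from line to line. They may depend on the gains, the feature geometry, and the parameters $\tau_a$ and $\lambda$ below, but never on $N_0$, $\delta$ or $\bar\chi$.

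## II. Problem Formulation

Let $(e_1,R)\in\mathbb R^3\times SO(3)$ be the camera pose in the goal frame, and write $R=\exp[e_2]_\times$. The linear and angular velocities $\xi_1,\xi_2$ are defined by $\dot e_1=\xi_1$ and $\dot R=[\xi_2]_\times R$. The state is
$$x=(e,\xi)\in\mathbb R^{12},\qquad e=(e_1,e_2),\quad \xi=(\xi_1,\xi_2).$$
As in [1], only solutions with rotation angle $\theta=\|e_2\|<\pi$ are considered. The standard formula
$$\dot e_2=\xi_2-\tfrac12e_2\times\xi_2+\theta^{-2}\left(1-\tfrac\theta2\cot\tfrac\theta2\right)e_2\times(e_2\times\xi_2)$$
gives $\dot e=\xi+O(\|x\|^2)$ and, for $j=1,2$,
$$e_j^T\dot e_j=e_j^T\xi_j,\qquad \xi_j^T\dot e_j\le\|\xi_j\|^2. \tag{1}$$

A switching signal $\sigma:[0,\infty)\to\{v,d\}$ is piecewise constant and right continuous, where $v$ stands for IBVS and $d$ for the DMP. Let $N(t,s)$ be its number of switches in $[s,t)$.

**Definition 1.** Let $\tau_a>0$ and let $N_0\ge2$ be an integer. The class $\mathcal S(\tau_a,N_0)$ consists of the signals with
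$$N(t,s)\le N_0+(t-s)/\tau_a\qquad\text{for all }t\ge s\ge0.$$
Given $\delta>0$, a solution on $[0,\infty)$ is *admissible* if $\sigma\in\mathcal S(\tau_a,N_0)$ and $\|x(t)\|\le\delta$ whenever $\sigma(t)=v$.

The second requirement is Condition I of [1, Theorem 3]. Condition II of that theorem, which forces a switch to IBVS near the goal, is dropped. An occlusion may therefore keep the DMP active anywhere, as Algorithm 1 of [1] allows. The upper bounds below hold in particular under Condition II. The lower bounds concern the class in Definition 1.

**Problem Description and Solution Approach:** The aim is to find all $\tau_a$ for which admissible solutions converge to a bound proportional to the noise, and to find the size of that bound. The DMP is shown to confine the state near the goal. There the system is a perturbation of six planar systems, which are analyzed exactly.

## III. Image-Based Visual Servo Control

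Let $e_s=\mathbf s-\mathbf s^*=\phi(e)$ be the error in the image coordinates of the feature points. It satisfies $\dot e_s=L(\mathbf s,Z)\xi_c$, where $L$ is the interaction matrix [3], $Z$ is the vector of depths, and $\xi_c=\mathbf R^T\xi$ with $\mathbf R=\operatorname{diag}(R,R)$. The control law of [1] is
$$\dot\xi_c=\widehat L^+\big(-k_pe_s-k_v(\dot e_s-\chi)\big),\qquad \widehat L=L(\mathbf s,Z^\star), \tag{2}$$
where $k_p,k_v>0$ and $\chi$ is the error in the estimate of $\dot e_s$.

**Assumption 1.** The vector $Z^\star$ contains the true, positive depths at the goal, and $L_\star=L(\mathbf s^*,Z^\star)$ has rank six.

**Assumption 2.** The error $\chi$ is measurable and $\|\chi(t)\|\le\bar\chi$.

**Lemma 1.** *Under Assumption 1, there is $\delta_0>0$ such that, for $\|x\|\le\delta_0$, the closed loop (2) is smooth in $x$ and*
$$\dot\xi=-k_pe-k_v\xi+k_vL_\star^+\chi+O(\|x\|^2+\|x\|\|\chi\|). \tag{3}$$

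*Proof.* Near the goal, $\widehat L$ has full column rank, so $\widehat L^+=L_\star^++O(\|e\|)$ is smooth. Also $\phi(e)=L_\star e+O(\|e\|^2)$, $L=L_\star+O(\|e\|)$ and $\mathbf R=I+O(\|e\|)$. Substitute these expansions and (2) into $\dot\xi=\mathbf R\dot\xi_c+(\xi_2\times\xi_1,0)$, and use $L_\star^+L_\star=I$. ∎

From now on, $\delta\le\delta_0$.

*Remark 1.* The gain condition of [1, Theorem 1] is not used here, and as printed it cannot be met. In the notation of [1], it asks for positive definiteness of a $2\times2$ matrix whose diagonal product is less than $\varepsilon_1k_pk_v\underline k^2/2$. The off-diagonal entry exceeds $\bar k(k_p+\varepsilon_1k_v/2)/2$ in modulus. Since $\bar k\ge\underline k$, the determinant is negative by the arithmetic–geometric mean inequality.

## IV. Task Space Dynamic Movement Primitives

After division by the square of the time scale $\tau$, the position and orientation DMPs of [1] read
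$$\dot\xi_j=-\kappa_je_j-b_j\xi_j+f_j(t),\qquad \kappa_j=\frac{\alpha_j\beta_j}{\tau^2},\quad b_j=\frac{\alpha_j}{\tau},\quad j=1,2. \tag{4}$$
Here $\alpha_j,\beta_j,\tau>0$ are arbitrary, and $f=(f_1,f_2)$ is the learned forcing term.

**Assumption 3.** The forcing is continuous and $\|f(t)\|\le\bar fe^{-\underline\alpha t}$ for some $\underline\alpha>0$. The set $\mathcal X_0$ of initial states from which the DMP alone keeps $\|e_2\|<\pi$ is nonempty.

The forcing bound holds for normalized basis functions when the phase variables run from time zero and are not reset.

**Lemma 2.** *Under Assumption 3, there are $M\ge1$ and $\nu\in(0,\underline\alpha]$ such that, if the DMP is active on $[s,t)$,*
$$\|x(t)\|\le M\big(\|x(s)\|e^{-\nu(t-s)}+\bar fe^{-\nu t}\big). \tag{5}$$
*If IBVS acts only when $\|x\|\le\delta$, then for any switching signal*
$$\|x(t)\|\le M\delta+\psi(t),\qquad \psi(t)=M(\|x(0)\|+\bar f)e^{-\nu t}. \tag{6}$$

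*Proof.* The form
$$W=\tfrac12\sum_j\Big[(\kappa_j+\tfrac12b_j^2)\|e_j\|^2+b_je_j^T\xi_j+\|\xi_j\|^2\Big]$$
is positive definite. By (1) and (4),
$$\dot W\le\sum_j\Big[-\tfrac12b_j\big(\kappa_j\|e_j\|^2+\|\xi_j\|^2\big)+(\tfrac12b_je_j+\xi_j)^Tf_j\Big].$$
Thus $\frac{d}{dt}\sqrt W\le-2\nu\sqrt W+C\bar fe^{-\nu t}$ almost everywhere for a small $\nu$, and integration gives (5). For (6), note that each DMP interval starts either at time zero or at a state with $\|x\|\le\delta$. ∎

## V. Stability Analysis of the Switched System

By (3) and (4), for $\|x\|\le\delta_0$ the switched system has the form
$$\dot x=\mathbf A_\sigma x+\mathcal E,\qquad \|\mathcal E\|\le C_0(\|x\|^2+\bar\chi+\|f\|). \tag{7}$$
The linear part consists of three copies of a translation channel ($j=1$) and three copies of a rotation channel ($j=2$). Each copy is a planar system $\dot y=A_\sigma y$ with
$$A_v=\begin{bmatrix}0&1\\-k_p&-k_v\end{bmatrix},\qquad A_d=\begin{bmatrix}0&1\\-\kappa_j&-b_j\end{bmatrix}.$$
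Its transition matrix is denoted by $\Phi(t,s)$, and that of $\mathbf A_\sigma$ by $\boldsymbol\Phi(t,s)$. The index $j$ is omitted when a single channel is discussed.

### A. The Critical Average Dwell Time

Define
$$p_v(w)=w^2-k_vw+k_p,\qquad p_d(w)=w^2-b_jw+\kappa_j,$$
and let $\bar\lambda_j>0$ be the smallest real part of their four roots. The slope $w=-y_2/y_1$ lies on the circle $\mathbb R\cup\{\infty\}$. In mode $i$,
$$\dot w=p_i(w),\qquad \frac{d}{dt}\ln\|y\|=-w+\frac{w\,p_i(w)}{1+w^2}. \tag{8}$$
For $0\le\lambda<\bar\lambda_j$, put
$$q_\lambda(w)=\begin{cases}\min\{p_v(w),p_d(w)\},&w<\lambda,\\ \max\{p_v(w),p_d(w)\},&w\ge\lambda.\end{cases}$$
If $\max\{p_v,p_d\}$ has a real zero, set $G_j\equiv-\infty$. Otherwise $q_\lambda$ is bounded away from zero, and we set
$$G_j(\lambda)=\int_{\mathbb R}\Big[\frac{\lambda-w}{q_\lambda(w)}+\frac{w}{1+w^2}\Big]dw,\qquad T_j(\lambda)=\int_{\mathbb R}\frac{dw}{q_\lambda(w)}. \tag{9}$$
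Both integrands are piecewise rational and $O(w^{-2})$, so the integrals converge and are elementary.

**Definition 2.** The critical average dwell time is
$$\tau^\star=\max\{\tau_1^\star,\tau_2^\star\},\qquad \tau_j^\star=\inf_{0<\lambda<\bar\lambda_j}\frac{G_j^+(\lambda)}{2\lambda}. \tag{10}$$

If $p_i$ has roots $a\pm\mathrm i\omega$ with $\omega>0$, direct integration gives
$$\int_{\mathbb R}\Big[\frac{\lambda-w}{p_i(w)}+\frac{w}{1+w^2}\Big]dw=-\frac{\pi(a-\lambda)}{\omega}. \tag{11}$$

**Lemma 3.** *If $G$ is finite, it is convex and $C^1$, with $G'=T>0$. If $G(\lambda)\ge0$, then:*

1. *The circle splits into two nondegenerate arcs $I_v,I_d$, with $q_\lambda=p_i$ in the interior of $I_i$.*
2. *There are $T_v,T_d>0$ with sum $T(\lambda)$ such that $e^{A_dT_d}e^{A_vT_v}$ has the eigenvalue $-e^{G(\lambda)-\lambda T(\lambda)}$.*

*If $G$ is finite and $\bar\lambda$ is not a root of $p_vp_d$, then $G$ and $T$ extend continuously to $\bar\lambda$. Both items hold there if $G(\bar\lambda)>0$.*

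*Proof.* For fixed $w$, the function $\lambda\mapsto(\lambda-w)/q_\lambda(w)$ is continuous and piecewise linear. Its slope $1/q_\lambda(w)$ is nondecreasing in $\lambda$. Dominated convergence gives the first assertion.

The equality $q_\lambda=p_v$ holds where $(w-\lambda)(p_v-p_d)>0$, and $q_\lambda=p_d$ holds where this product is negative. If the product never changed sign, $q_\lambda$ would agree almost everywhere with a single positive $p_i$, and (11) would give $G(\lambda)<0$. The product has degree at most two, so item 1 follows.

Start at the initial point of $I_v$, and use mode $i$ while $w\in I_i$. By (8), the slope goes once around the circle and spends the time $T_i=\int_{I_i}dw/q_\lambda$ in mode $i$. The vector $y$ turns through the angle $\pi$, and $\ln\|y\|$ changes by $G(\lambda)-\lambda T(\lambda)$. This proves item 2.

In the last case, both polynomials are positive on $(-\infty,\bar\lambda]$ and (11) is nonpositive at $\bar\lambda$, so the same arguments apply. ∎

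IBVS for the time $T_v$ followed by the DMP for the time $T_d$ is called a *$\lambda$-cycle*. By Lemma 3, $\tau_j^\star=0$ if and only if $G_j(0)<0$. For a linear channel, this last inequality is the classical criterion for arbitrary switching [12]–[14].

Suppose that $\tau_a>\tau^\star$. If $G_j(0)\ge0$, the equation $G_j(\lambda)=2\tau_a\lambda$ has a smallest root $\lambda_j\in[0,\bar\lambda_j)$. Define
$$\Gamma=\max\{\Gamma_1,\Gamma_2\},\qquad \Gamma_j=\begin{cases}1,&G_j(0)<0,\\ N_0,&G_j(0)=0,\\ e^{\lambda_j\tau_aN_0},&G_j(0)>0.\end{cases} \tag{12}$$

### B. Multiple Lyapunov Functions and Worst-Case Signals

**Lemma 4.** *For each $\lambda\in[0,\bar\lambda)$, there are globally Lipschitz functions $V_v,V_d$ on $\mathbb R^2$, with $c\|y\|\le V_i(y)\le C\|y\|$, such that for $i,i'\in\{v,d\}$ and $t\ge0$,*
$$V_i(e^{A_it}y)\le e^{-\lambda t}V_i(y),\qquad V_{i'}\le e^{G^+(\lambda)/2}V_i.$$
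*Consequently, every switching signal satisfies*
$$\|\Phi(t,s)\|\le C\exp\big(-\lambda(t-s)+\tfrac12G^+(\lambda)N(t,s)\big). \tag{13}$$

*Proof.* Write $q=q_\lambda$ and $G=G(\lambda)$. If $G=-\infty$, replace $q$ on $[\lambda,\infty)$ by $\max\{p_v,p_d,\eta\}$ with $\eta>0$. The locally Lipschitz function $\max\{p_v,p_d\}$ has a zero to the right of $\lambda$, so the first integral in (9) tends to $-\infty$ as $\eta\downarrow0$. Fix $\eta$ making it negative, and call its value $G$. In all cases,
$$D_i(w)=(w-\lambda)\frac{q(w)-p_i(w)}{q(w)}$$
is continuous and nonnegative.

Let $\rho_i$ be continuous and compactly supported, with $\int\rho_i=G$. Define
$$V_i(y)=\|y\|e^{H_i(w)},\qquad H_i'(w)=\frac{w-\lambda}{q(w)}-\frac{w}{1+w^2}+\rho_i(w).$$
Since $\int H_i'=0$ and $H_i'=O(w^{-2})$, the function $H_i$ is a Lipschitz function of the angle of $y$. Hence $V_i$ is globally Lipschitz and comparable to $\|y\|$. By (8), except at the isolated times when $y_1=0$, mode $i$ gives
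$$\frac{d}{dt}\ln V_i=-\lambda-D_i+p_i\rho_i.$$
The decay estimate therefore holds if $p_i\rho_i\le D_i$.

**Case 1.** Suppose $G\le0$. Take $\rho_v=\rho_d\le0$ supported in $(-\infty,\lambda)$, where both polynomials are positive. Then $p_i\rho_i\le D_i$, and one may take $V_v=V_d$.

**Case 2.** Suppose $G>0$. Then $\int D_i/|p_i|>G$. Indeed, if $p_i$ has nonreal roots, this integral equals $G+\pi(a-\lambda)/\omega$ by (11). If $p_i$ has a real root $w_0$, then $D_i(w_0)=w_0-\lambda>0$ and the integral is infinite.

Truncating and scaling $D_i/|p_i|$ thus gives a function $\rho_i$ of the required kind with $0\le\rho_i\le D_i/|p_i|$. It vanishes on $I_i$. Hence $(H_v-H_d)'=\rho_v-\rho_d$ is nonnegative on $I_d$ with integral $G$, and nonpositive on $I_v$ with integral $-G$. The range of $H_v-H_d$ therefore has length $G$. Adding a constant to $H_v$ gives $|H_v-H_d|\le G/2$.

Chaining the two estimates over the switching intervals proves (13). ∎

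Repeating a $\lambda$-cycle shows that the coefficient of $N(t,s)$ in (13) cannot be reduced when it is positive.

**Lemma 5.** *Let $\tau_a>\tau^\star$. There are $K_1$, independent of $N_0$, and $K_2,\epsilon>0$, possibly depending on $N_0$, such that every $\sigma\in\mathcal S(\tau_a,N_0)$ satisfies*
$$\|\boldsymbol\Phi(t,s)\|\le K_2e^{-\epsilon(t-s)},\qquad \int_0^t\|\boldsymbol\Phi(t,s)\|e^{\epsilon(t-s)}ds\le K_1\Gamma. \tag{14}$$

*Proof.* It suffices to treat one channel. If $G(0)<0$, apply (13) with a small $\lambda>0$ for which $G(\lambda)<0$.

Otherwise, choose $\lambda'>0$ with $G(\lambda')<2\tau_a\lambda'$, and put
$$P=\lambda_j\tau_a,\qquad P'=G(\lambda')/2>0,\qquad \epsilon'=\lambda'-P'/\tau_a>0.$$
The excess $E(t,s)=N(t,s)-(t-s)/\tau_a$ is additive over adjacent intervals and is at most $N_0$. Applying (13) at $\lambda_j$ and at $\lambda'$ gives
$$\|\Phi(t,s)\|\le Ce^{PE(t,s)},\qquad \|\Phi(t,s)\|\le Ce^{P'E(t,s)-\epsilon'(t-s)}. \tag{15}$$
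The second inequality gives the first part of (14).

Fix $t$. The times $s$ with $E(t,s)\le0$ contribute at most $C/\epsilon'$ to $\int_0^t\|\Phi(t,s)\|ds$. For $l=1,\dots,N_0$, let $J_l=\{s\in[0,t]:l-1<E(t,s)\le l\}$. If $s\le s'$ both lie in $J_l$, then $E(s',s)<1$, so (15) yields
$$\|\Phi(t,s)\|\le\|\Phi(t,s')\|\,\|\Phi(s',s)\|\le Ce^{Pl}e^{-\epsilon'(s'-s)}.$$
Letting $s'$ approach $\sup J_l$ shows that $J_l$ contributes at most $Ce^{Pl}$. The total is at most $C\sum_{l=0}^{N_0}e^{Pl}\le C\Gamma_j$.

Finally, the weight $e^{\epsilon(t-s)}$ increases the integral by at most $Ce^{P'N_0}[(\epsilon'-\epsilon)^{-1}-(\epsilon')^{-1}]$. This is at most one for small $\epsilon$. ∎

A *train* is a signal with times $0=t_0<t_1<\cdots$ such that each $[t_k,t_{k+1})$ consists of an IBVS interval followed by a DMP interval. The time $t_0$ counts as a switch.

**Lemma 6.** *Let $0<\tau_a\le\tau_j^\star$. For some $N_1$, there is a train in $\mathcal S(\tau_a,N_1)$ with $t_n\ge2n\tau_a$, whose IBVS intervals have length at least some $T_v>0$, and for which*
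$$\ell^T\Phi(t_n,t_k)=m_{nk}\ell^T,\qquad |m_{nk}|\ge ce^{g(n-k)}\quad(n\ge k). \tag{16}$$
*Here $\ell$ is a real unit vector and $g\ge0$. If $G_j(0)>0$ and $\tau_a<\tau_j^\star$, then $g>0$. If $p_v$ and $p_d$ have real roots, one can take $N_1=2$ and $c=1$.*

*Proof.* Here $G(0)\ge0$ and $G(\lambda)\ge2\tau_j^\star\lambda$. In each case below, $\ell$ is a left eigenvector for the eigenvalue in Lemma 3.

**Case 1.** Suppose $T(\lambda)\ge2\tau_a$ for some $\lambda<\bar\lambda$. Take the smallest such $\lambda\ge0$ and repeat the $\lambda$-cycle. The signal has two switches per period, so it belongs to $\mathcal S(\tau_a,2)$. Either $\lambda=0$ and $g=G(0)$, or $T(\lambda)=2\tau_a$ and $g=G(\lambda)-2\tau_a\lambda$. All assertions follow. This case always occurs if $\bar\lambda$ is a root of some $p_i$, because then $T(\lambda)\ge\int_{-\infty}^\lambda dw/p_i\to\infty$ as $\lambda\uparrow\bar\lambda$.

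**Case 2.** Otherwise, $\bar\lambda$ is not a root, $T(\bar\lambda)\le2\tau_a$, and some $p_i$ has roots $\bar\lambda\pm\mathrm i\omega$ with $\omega>0$. For this mode,
$$e^{A_i\pi/\omega}=-e^{-\bar\lambda\pi/\omega}I.$$
Repeat the $\bar\lambda$-cycle, each time prolonging mode $i$ by the least nonnegative integer multiple of $\pi/\omega$ that gives $t_k\ge2k\tau_a$. By induction, $t_k<2k\tau_a+\pi/\omega$. Hence
$$N(t,s)\le3+\frac{\pi}{\omega\tau_a}+\frac{t-s}{\tau_a}.$$
The prolongations contribute only scalar factors, so
$$|m_{nk}|=e^{(n-k)G(\bar\lambda)-\bar\lambda(t_n-t_k)}\ge e^{-\bar\lambda\pi/\omega}e^{g(n-k)},$$
where $g=G(\bar\lambda)-2\tau_a\bar\lambda\ge2(\tau_j^\star-\tau_a)\bar\lambda$. ∎

### C. Main Result

For fixed $\delta,\tau_a,N_0$, define the small-noise gain
$$\gamma=\liminf_{\bar\chi\downarrow0}\ \frac1{\bar\chi}\,\sup\ \limsup_{t\to\infty}\|x(t)\|,$$
where the supremum runs over all admissible solutions with $\|\chi\|\le\bar\chi$.

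**Theorem 1.** *Let Assumptions 1–3 hold, and let the gains and $\tau_a$ be positive. There are $c,K>0$ and an integer $N_1$, independent of $N_0$, $\delta$ and $\bar\chi$, with the following properties.*

**I.** *If $\tau_a>\tau^\star$ and $\delta\le c/\Gamma$, every admissible solution satisfies*
$$\|x(t)\|\le K'(\|x(0)\|+\bar f)e^{-\epsilon t}+K\Gamma\bar\chi, \tag{17}$$
*where $K',\epsilon>0$ may depend on $N_0$ but not on the solution.*

**II.** *Suppose a fixed $\lambda\in(0,\min_j\bar\lambda_j)$ satisfies $Q:=\frac12\max_jG_j^+(\lambda)<\lambda\tau_a$. Then (17) holds for all $\delta\le c$, with $e^{QN_0}$ in place of $\Gamma$. If $G_1(0),G_2(0)<0$, it holds for $\delta\le c$ with $\Gamma=1$, with no dwell-time constraint, and with constants independent of the signal.*

**III.** *For every $\delta\in(0,\delta_0]$, one has $\gamma\ge c\Gamma$ if $\tau_a>\tau^\star$, and $\gamma=\infty$ if $\tau_a\le\tau^\star$ and $N_0\ge N_1$.*

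**IV.** *Suppose that $G_j(0)>0$ and $\tau_a<\tau_j^\star$ for some $j$, and that $N_0\ge N_1$. For every $\delta\in(0,\delta_0]$, there is $\delta'>0$ such that almost every $x(0)\in\mathcal X_0$ starts an admissible solution with $\chi\equiv0$ and $\limsup_{t\to\infty}\|x(t)\|\ge\delta'$.*

*If $k_v^2\ge4k_p$ and $\alpha_j\ge4\beta_j$ for $j=1,2$, one can take $N_1=2$.*

*Proof.* **Part I.** Let $t_*$ be the first time at which $\psi(t)\le M\delta$. By (6) and $\|x(0)\|\le\psi(0)$,
$$\|x(t)\|\le2\psi(t)\quad(t\le t_*),\qquad \|x(t)\|\le2M\delta\quad(t\ge t_*). \tag{18}$$
Take $c$ so small that $2M\delta\le\delta_0$, and take $\epsilon\le\nu$ in Lemma 5. For $t\ge t_*$, variation of constants in (7), together with (14), gives
$$\|x(t)\|\le h(t)+2MC_0\delta\int_{t_*}^t\|\boldsymbol\Phi(t,s)\|\,\|x(s)\|\,ds,$$
where
$$h(t)=(2MK_2+C_0K_1\Gamma)(\|x(0)\|+\bar f)e^{-\epsilon t}+C_0K_1\Gamma\bar\chi.$$
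If $h\equiv0$, then $x\equiv0$ by Gronwall's inequality. Otherwise, let $U$ be the maximum of $\|x\|/h$ on a compact interval starting at $t_*$. Since $h(s)\le e^{\epsilon(t-s)}h(t)$ for $s\le t$, (14) gives
$$U\le1+2MC_0K_1\Gamma\delta\,U.$$
For $c\le1/(4MC_0K_1)$ it follows that $U\le2$. Together with (18), this proves (17).

**Part II.** Let $\mathbf V_i$ be the sum of the functions of Lemma 4 over the six planar systems. It is globally Lipschitz and comparable to $\|x\|$, and a switch multiplies it by at most $e^Q$. By (7) and (18), for almost every $t\ge t_*$,
$$\dot{\mathbf V}_\sigma\le-(\lambda-C\delta)\mathbf V_\sigma+C(\bar\chi+\bar fe^{-\nu t}).$$
Choose $c$ and $\epsilon\le\nu$ so that $\lambda-Cc-Q/\tau_a\ge2\epsilon$. The usual average dwell-time recursion [8], [9] gives
$$\|x(t)\|\le Ce^{QN_0}\Big[e^{-2\epsilon(t-t_*)}\|x(t_*)\|+\int_{t_*}^te^{-2\epsilon(t-s)}(\bar\chi+\bar fe^{-\nu s})\,ds\Big].$$
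With (18), this proves the first claim. If both $G_j(0)$ are negative, then $Q=0$ for a small $\lambda>0$, and the number of switches plays no role.

**Part III.** Call the restriction of a train to $[0,t_n)$ an *episode* if its switches satisfy the inequality in Definition 1. Let $B=(0,1)^T$. We first show that, for any episode, either channel and any unit vector $\ell$,
$$\gamma\ge\frac{k_v}{\|L_\star\|}\int_{\{s<t_n:\ \sigma(s)=v\}}|\ell^T\Phi(t_n,s)B|\,ds. \tag{19}$$

Start in $\mathcal X_0$ and repeat the episode indefinitely, with a DMP rest before each copy. Make each rest at least $N_0\tau_a$ long. By (5), it can also be made long enough that $\|x\|\le\bar\chi^2$ and $\bar fe^{-\nu t}\le\bar\chi^2$ at its end. An interval meeting $k$ copies contains $k-1$ whole rests, so the resulting signal belongs to $\mathcal S(\tau_a,N_0)$.

Let $\mathbf u\in\mathbb R^6$ be a coordinate vector of the chosen channel. During each copy, with $s$ measured from its start, use
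$$\chi(s)=\bar\chi\,\operatorname{sign}\big(\ell^T\Phi(t_n,s)B\big)\,\frac{L_\star\mathbf u}{\|L_\star\|}.$$
The episode has fixed length. By (3), (4) and Gronwall's inequality, the state differs from the linear response from zero by $O(\bar\chi^2)$, uniformly over the copies. For small $\bar\chi$ the solution is therefore admissible. The $\ell$-component of the linear response at the end of a copy is $\bar\chi$ times the right side of (19), which proves (19).

Suppose now that the episode satisfies the identity in (16), with IBVS intervals of length at least $T_v$. For $0\le s\le T_v$,
$$\ell^T\Phi(t_n,t_k+s)B=m_{nk}\,\ell^Te^{-A_vs}B.$$
The last factor is not identically zero, because $(A_v,B)$ is controllable. Hence
$$\gamma\ge c\sum_{k=0}^{n-1}|m_{nk}|, \tag{20}$$
with $c$ independent of $n$. If $\tau_a\le\tau^\star$ and $N_0\ge N_1$, use the train of Lemma 6 and let $n\to\infty$. This gives $\gamma=\infty$.

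Now let $\tau_a>\tau^\star$. An episode with a single IBVS interval gives $\gamma\ge c$, which covers the channels with $G_j(0)<0$.

For a channel with $G_j(0)\ge0$, the convex function $G(\lambda)-2\tau_a\lambda$ vanishes at $\lambda_j$ and is negative somewhere to its right. Thus $T:=T(\lambda_j)<2\tau_a$. Put $\zeta=2-T/\tau_a\in(0,2)$, and use
$$n=1+\lfloor(N_0-2)/\zeta\rfloor$$
consecutive $\lambda_j$-cycles. An interval $J$ containing $N\ge2$ of their switches has length at least $(N-2)T/2$, so
$$N-|J|/\tau_a\le2+(N-2)\zeta/2\le2+(n-1)\zeta\le N_0.$$
These cycles therefore form an episode. By Lemma 3, $|m_{nk}|=e^{\lambda_j\tau_a\zeta(n-k)}$. The sum in (20) is at least
$$\max\big\{\lfloor N_0/2\rfloor,\ e^{\lambda_j\tau_a(N_0-2)}\big\}\ge c\Gamma_j.$$

**Part IV.** We may assume that $\delta$ is small. By Lemma 6, there is $n$ with $|m_{n0}|>1$, and $n=1$ works if all roots are real. Call the first $n$ cycles a *block*, and let $S=t_n\ge2n\tau_a$ be its length. Enlarge $N_1$ to at least $2n$.

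The matrix $\mathcal M=\boldsymbol\Phi(S,0)$ has spectral radius greater than one. Write $\mathbb R^{12}=E^u\oplus E^s$, where $E^u\ne\{0\}$ corresponds to the eigenvalues of modulus greater than one and $E^s$ to the others. There are $\vartheta>0$ and a norm $|z|=\max\{|z_u|,|z_s|\}$ with
$$|\mathcal Mz_u|\ge(1+3\vartheta)|z_u|,\qquad |\mathcal Mz_s|\le(1+\vartheta)|z_s|.$$

Let $F_k$ be the nonlinear flow map of a block started at time $kS$, with $\chi\equiv0$. Since $f\to0$, continuous dependence of solutions and of the variational equation gives $\delta'>0$ and $k_0\ge1$ such that, for $k\ge k_0$:

- a block started in $\|x\|\le\delta'$ stays in $\|x\|\le\delta$;
- $F_k-\mathcal M$ is $\vartheta$-Lipschitz on $\|x\|\le\delta'$ in the norm $|\cdot|$.

On $[kS,(k+1)S)$, run a block if $k\ge k_0$ and $\|x(kS)\|\le\delta'$, and run the DMP otherwise. The switches form a subset of those of the periodically repeated block, so the signal belongs to $\mathcal S(\tau_a,2n)$. For $x(0)\in\mathcal X_0$ and large $k_0$, (5) keeps the rotation angle below $\pi$ after the first block as well. The solution is thus admissible.

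Let $\mathcal Z_k$ be the closed set of points that remain in $\|x\|\le\delta'$ under the successive maps $F_k,F_{k+1},\dots$. Suppose the difference $z$ of two such orbits satisfies $|z_u|\ge|z_s|$. The next difference $z'$ then satisfies
$$|z_u'|\ge(1+2\vartheta)|z_u|\ge|z_s'|.$$
Both orbits are bounded, so iteration forces $z=0$. Hence $\mathcal Z_k$ meets each translate of $E^u$ in at most one point, and it has measure zero by Fubini's theorem.

If $\limsup\|x(t)\|<\delta'$, then $x(kS)\in\mathcal Z_k$ for some $k\ge k_0$. There are finitely many block patterns on $[0,kS)$. For each pattern, $x(0)\mapsto x(kS)$ is a $C^1$ diffeomorphism between open sets. The exceptional initial states therefore lie in a countable union of null sets. ∎

*Remark 2.* No certificate of the type used in [1, Theorem 3] improves on the dwell time or the growth in $N_0$ given by Part II. Suppose that, near the goal, two functions comparable to $\|x\|^2$ have ratio at most $\mu$ and decay at rate $\underline\beta$ along the respective unforced modes. Letting the initial state tend to zero gives
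$$\|\Phi(t,s)\|\le C\mu^{N(t,s)/2}e^{-\underline\beta(t-s)/2}.$$
Constant signals show that $\underline\beta/2\le\bar\lambda_j$. Repeated $\lambda$-cycles show that $G_j^+(\lambda)\le\ln\mu$ for $\lambda<\underline\beta/2$. So if $\tau_a>\ln\mu/\underline\beta$, Part II applies with $e^{QN_0}\le\mu^{N_0/2}$ and with a radius $\delta$ independent of $N_0$ and $\bar\chi$.

*Remark 3.* Let the DMP be critically damped, with double poles at $-a_j$, where $a_j=\alpha_j/(2\tau)$. If
$$k_v\ge a_j+k_p/a_j,\qquad j=1,2,$$
then $p_v(a_j)\le0=p_d(a_j)$. Thus $G_j\equiv-\infty$, and no dwell time is needed.

*Remark 4.* If $\dot e_s$ is estimated by $\widehat L\xi_c$, then $\chi=(L-\widehat L)\xi_c=O(\|x\|^2)$ can be absorbed in the quadratic term of (7). Parts I and II then hold with $\bar\chi=0$, so the state converges exponentially to zero.

### D. A Displaced Object

Let $x$ still be measured from the true goal, at which $e_s=0$. Suppose the DMP aims at a stored goal $(\Delta_1,\exp[\Delta_2]_\times)$, where $\Delta=(\Delta_1,\Delta_2)$ is unknown. In (4), the error $e$ is then replaced by
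$$e^\Delta=\big(e_1-\Delta_1,\ \log(R\exp[-\Delta_2]_\times)\big),$$
where $\log$ denotes the rotation vector. Its angle is again assumed to stay below $\pi$ while the DMP is active. The change of frame rotates $f$ without changing its norm.

Changing the goal of a DMP is standard practice [17], and $\widehat L^+e_s$ is used as a Cartesian error in [7]. These ideas suggest the following update. At each switch from IBVS to the DMP, compute $(u_1,u_2)=\widehat L^+e_s$ and store the goal
$$\Delta_1=e_1-Ru_1,\qquad \exp[\Delta_2]_\times=R\exp[-u_2]_\times. \tag{21}$$
This is the current camera pose displaced in its own frame, so it can be computed from the image and the measured pose in the robot base frame.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\tau_a>\tau^\star$. There are $c,K>0$ such that, for $\delta\le c/\Gamma$, admissible solutions have the following properties.*

**I.** *If the stored goal is fixed and $\|\Delta\|\le\delta$, then $\limsup_{t\to\infty}\|x(t)\|\le K\Gamma(\bar\chi+\|\Delta\|)$.*

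**II.** *If (21) is used and IBVS is active at arbitrarily late times, then $\limsup_{t\to\infty}\|x(t)\|\le K\Gamma\bar\chi$, whatever the initial stored goal.*

*Proof.* Since $\widehat L^+e_s=e+O(\|e\|^2)$, each update gives $\|\Delta\|\le C\|x\|^2$, which is at most $\delta$ for small $c$. In both parts, therefore, $\|\Delta\|\le\delta$ at all sufficiently late times when the DMP is active.

On a DMP interval, $x^\Delta=(e^\Delta,\xi)$ obeys (1) and (4), and hence (5). The triangle inequality on $\mathbb R^3\times SO(3)$ gives $\big|\|x^\Delta\|-\|x\|\big|\le\|\Delta\|$. It follows that
$$X:=\limsup_{t\to\infty}\|x(t)\|\le(2M+1)\delta.$$

For small $c$, (7) thus holds eventually, with an additional term of norm at most $C\|\Delta\|$ in DMP mode. Let $\bar\Delta$ be the limit superior of $\|\Delta(t)\|\mathbf 1_{\{\sigma(t)=d\}}$. Variation of constants and (14) give
$$X\le C\Gamma(X^2+\bar\chi+\bar\Delta).$$

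In Part I, $\bar\Delta\le\|\Delta\|$. In Part II, either IBVS eventually stays active or the update times tend to infinity, so $\bar\Delta\le CX^2$. Since $\Gamma X\le(2M+1)c$, the quadratic terms can be absorbed into the left side when $c$ is small. ∎

## VI. Numerical Examples

This section evaluates the formulas for the gains of [1]. The values are rounded, and no new hardware experiment is reported.

### A. Setup

The gains are $k_p=5$, $k_v=10$, $\alpha_1=140$, $\beta_1=35$, $\alpha_2=4$, $\beta_2=1$ and $\tau=25$. In the translation channel, $p_d=(w-2.8)^2$ and $p_v(2.8)<0$, so $G_1\equiv-\infty$.

In the rotation channel, $p_d=(w-a)^2$ with $a=0.08$, and $p_v$ has the roots $r_{1,2}=5\mp\sqrt{20}$. The two polynomials agree at $w_\star=4.9936/9.84$. For $0\le\lambda<a$, (9) gives
$$G_2(\lambda)=\ln\frac{w_\star-a}{a-\lambda}-1-\frac{a-\lambda}{w_\star-a}+\frac{r_1-\lambda}{r_2-r_1}\ln\frac{r_1-w_\star}{r_1-\lambda}-\frac{r_2-\lambda}{r_2-r_1}\ln\frac{r_2-w_\star}{r_2-\lambda}.$$

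### B. Example 1: The Threshold

Here $G_2(0)\approx0.355$. The infimum in (10) is attained at $\lambda\approx0.0418$, and
$$\tau^\star\approx14.43\ \text{s}.$$
For $\tau_a=20$ s, (12) gives $\Gamma\approx1.35^{N_0}$.

For comparison, the constants defined in the proofs of [1] satisfy $\mu\ge1225$ and $\underline\beta\le2.2\times10^{-5}$, from the DMP estimates alone. Theorem 3 of [1] would thus require $\tau_a>3\times10^5$ s, and its bound would grow at least like $35^{N_0}$.

### C. Example 2: A Destabilizing Occlusion Pattern

Experiment 2 of [1] uses the empirically selected values $\tau_a=13.82$ s and $N_0=2$, slightly below the threshold. Alternating $0.35$ s of IBVS with $27.29$ s of the DMP respects this constraint, yet the linearized period map has an eigenvalue near $-1.05$. By Part IV of Theorem 1, admissible occlusions can prevent convergence even without noise. This does not conflict with the run reported in [1], which had only five switches.

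Raising $k_v$ from 10 to 15 gives $G_2(0)\approx-0.23$ and leaves $G_1\equiv-\infty$. By Part II, no dwell-time logic is then needed for small enough $\delta$.

## VII. Conclusion

For IBVS confined to a small neighborhood of the goal and using the true goal depths, formula (10) gives the exact average dwell time for the DMP-IBVS system to have a noise-proportional ultimate bound at every chatter bound. Above this threshold, formula (12) gives the exact order of that bound. A goal update at the handovers preserves this order when the object has been displaced, provided IBVS recurs. Explicit estimates of the largest permissible IBVS region, and the threshold under general depth errors, which couple the channels, remain open.
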